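# A Sharp Error Threshold for Exact Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Gavinsky and Owshanko proved that an efficient learner which reaches error zero from random counterexamples can be turned into an efficient Exact learner. We show that it is enough to reach error $e^{-q}/2$ after $q$ counterexamples, with probability $1/2$. If one-way functions exist, error $1.4e^{-q}$ is not enough. We locate this threshold within a factor of two at every confidence level, and give tight bounds on the query cost of the conversion.

We also show that with random hypotheses the Probably Exact model coincides with the PAC model. Assuming one-way functions, this answers a question of Gavinsky and Owshanko.

## 1 Introduction

This paper asks how accurate a learner must be in Bshouty's *Probably Exact* (PExact) setting [6] before it yields a learner in Angluin's Exact model [1]. In the PExact setting, counterexamples to equivalence queries are drawn from a fixed unknown distribution. In the Exact model an adversary picks them.

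Gavinsky and Owshanko [16] proved that PExact = Exact for polynomial-time learners, even when the adversary knows the learner's coins. Bshouty, Jackson and Tamon [10] had settled the deterministic case. Both results assume that the learner reaches error zero. For a learner making $T$ steps, the proof in [16] also tolerates error below $(40T+2)^{-4T}$, since every point of the distributions it uses is heavier than that.

Exponentially small error does not suffice in general. By the boosting results of Bshouty and Gavinsky [9] and Bshouty [7] for the *Probably Almost Exact* (PAExact) model, such error is attainable for every PAC-learnable class. Blum [3] showed that if one-way functions exist, some of these classes are not Exact learnable.

We find the point at which the transition occurs. Let $U_1,\dots,U_q$ be independent and uniform on $[0,1]$, and put

$$P_q(\epsilon)=\Pr[U_1U_2\cdots U_q\le \epsilon].$$

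Suppose an efficient learner asks $q$ queries and, under every distribution, reaches error $\epsilon$ with probability at least $P_q(2\epsilon)+1/\mathrm{poly}$. Our main result (Theorem 8) is that the class is then Exact learnable, again against an adversary who knows the coins. The case $\epsilon=0$ gives the theorem of [16]. Success probability $P_q(\epsilon)$ is not enough, because it is attained on Blum's class (Theorem 12).

In particular, if $c\ln(1/\epsilon)+\mathrm{poly}(n)$ queries efficiently give error $\epsilon$ for some constant $c<1$, then the dependence on $\epsilon$ can be removed altogether. For $c=1$ this fails if one-way functions exist.

We also count the queries of the resulting Exact learner. Error $e^{-(1+\gamma)q}$ leads to $O(q/\gamma)$ queries, for $\gamma$ between about $\sqrt{(\log q)/q}$ and $1$. Error zero leads to $(2+o(1))q$ queries. Both bounds are tight.

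Finally we consider the *random-PExact* model of [9], in which hypotheses may toss coins. It was shown in [16] that a restricted form of this model equals the Exact model, and it was asked whether the full model is stronger. We prove that random-PExact = PAC (Theorem 15).

Later work on random counterexamples has mainly concerned query complexity without a bound on running time. Angluin and Dohrn [2], Chase, Freitag and Reyzin [13], and Braverman et al. [5] study exact identification with proper hypotheses. Głuch and Urbanke [17] reach error $\epsilon$ with $d\cdot\mathrm{polylog}(1/\epsilon)$ queries in VC dimension $d$.

The resulting picture is shown below. The two lower equalities are new, and the non-implication assumes one-way functions.

$$\begin{array}{ccc} \text{Exact} & & \text{PAC}\\ \| & & \| \\ \text{PExact} & \overset{\Rightarrow}{\not\Leftarrow} & \text{PAExact}\\ \| & & \| \\ \text{median error } e^{-q}/2 & & \text{random-PExact}\end{array}$$

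## 2 Preliminaries

A concept is a function $t:X\to\{-1,+1\}$, where $X\subseteq\{0,1\}^*$. Let $X_n$ be the set of points of length at most $n$, so $|X_n|<2^{n+1}$. Let $C_n$ be the set of concepts of size at most $n$ in the class $C$. A learner is given $n$, its target lies in $C_n$, and all examples lie in $X_n$. Hypotheses are circuits, and *learnable* always means learnable in randomized polynomial time. For a distribution $D$ we write $\mathrm{err}_D(h)=\Pr_{x\sim D}[h(x)\neq t(x)]$.

In the ***PAC*** model, the learner sees labeled examples drawn from an arbitrary $D$. It must reach error $\epsilon$ with probability $1-\delta$ in time $\mathrm{poly}(n,1/\epsilon,1/\delta)$.

In the ***Exact*** model, the teacher answers a hypothesis $h$ with any point on which $h$ is wrong, or with "Equivalent" if there is none. The learner must hear "Equivalent" with probability $1-\delta$ in time $\mathrm{poly}(n,\log(1/\delta))$. In the ***offline-Exact*** model we require more: with probability $1-\delta$, the learner's coins must work for all targets and all teachers at once.

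In the ***PExact*** model, the teacher holds an arbitrary distribution $D$. It answers "Equivalent" if $\mathrm{err}_D(h)=0$. Otherwise it draws a point from $D$ conditioned on $h(x)\ne t(x)$. The goal is again to hear "Equivalent".

In the ***random-PExact*** model, a hypothesis $h_r$ also depends on a uniformly random string $r$. The teacher returns $x$ with probability proportional to $D(x)\Pr_r[h_r(x)\neq t(x)]$, and answers "Equivalent" if all these numbers vanish. Random hypotheses appear only in Section 5.

A ***$(q,\epsilon,\beta)$-learner*** for $C$ is a polynomial-time algorithm that asks a PExact teacher at most $q$ queries and outputs a hypothesis $h$. For every $t\in C_n$ and every $D$ on $X_n$, it must satisfy $\Pr[\mathrm{err}_D(h)\le\epsilon]\ge\beta$. The parameters are functions of $n$. Those that our algorithms use are rational and computable in time $\mathrm{poly}(n)$, and $1\le q\le\mathrm{poly}(n)$. A PExact learner gives a $(q,0,0.95)$-learner for some polynomial $q$.

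In [16] the learner is not told $n$, and its time is measured by the size of the target and the length $b$ of the longest counterexample. Our Exact learners meet that definition after the usual doubling. For $j=1,2,\dots$, run the learner with $n=2^j$ and failure probability $\delta/2^j$. Move on when a counterexample is longer than $n$ or the query budget is used up. With probability $1-\delta$, this ends by the first stage with $n\ge\max(\mathrm{size}(t),b)$.

We need three facts about $P_q$. The variable $\Gamma_q=-\ln(U_1\cdots U_q)$ is the $q$-th arrival time of a Poisson process of rate one. Hence, for $0<z\le1$,

$$P_q(z)=\Pr[\mathrm{Poisson}(\ln(1/z))<q]\ \ge\ z. \tag{1}$$

The product has the nonincreasing density $\ln^{q-1}(1/z)/(q-1)!$. So $P_q$ is concave on $[0,\infty)$, and for $\xi\ge0$,

$$P_q((1+\xi)z)\le(1+\xi)P_q(z)\le P_q(z)+\xi. \tag{2}$$

Finally, Choi [14] proved that

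$$q-\tfrac13<\mathrm{median}(\Gamma_q)\le q-1+\ln 2. \tag{3}$$

We also use the following known results.

**Theorem 1 (Chernoff, Hoeffding)** *If $Y$ is binomial with mean $\mu\ge q$, then $\Pr[Y\le q]\le e^{-(\mu-q)^2/(2\mu)}$. The average of $m$ independent copies of a variable in $[-R,R]$ differs from its mean by more than $\zeta$ with probability at most $2e^{-m\zeta^2/(2R^2)}$.*

**Theorem 2 (Blum [3]; see also [11, Section 3.1])** *If one-way functions exist, there is a class that is not Exact learnable and has the following property. Each point carries an integer index. From any positive example $x$ of a target $t$, one can compute in polynomial time a hypothesis that is $+1$ precisely on the positive examples of $t$ whose index is at least that of $x$.*

Blum's result is phrased in the mistake-bound model, which is equivalent to the Exact model [18].

**Theorem 3 (Bshouty et al. [8])** *With an oracle for SAT, circuits of size $s$ on $n$ inputs can be learned from adversarially answered equivalence queries in randomized expected time $\mathrm{poly}(n,s)$.*

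## 3 The Learning Algorithm

Fix a $(q,\epsilon,\beta)$-learner $A$. We turn it into an Exact learner ALG. We may assume that $A$ is clocked and tosses a fixed number of coins. We may also assume that on any sequence of counterexamples it asks exactly $q$ queries $h_0,\dots,h_{q-1}$ and outputs $h_q$, since a learner that finishes early can repeat its output.

Three ingredients come from [16]: geometrically decreasing weights on the adversary's counterexamples, a vote among runs of $A$, and a union bound over all sequences of counterexamples. Geometric weights along a sequence of forced mistakes also appear in the lower bounds of [4]. The binomial weighting of our potential functions follows an idea from [12, 15].

In [16] the weights fall so quickly that the teacher almost always returns the first misclassified point. Our weights must fall slowly, so the teacher's answer depends on points that the adversary has not yet revealed. We represent those points by a *reserve*: half of the weight not yet assigned, on which every hypothesis is deemed wrong. A simulated run of $A$ is aborted when it draws from the reserve.

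We choose each query so that any counterexample makes the simulated runs last longer. This cannot go on indefinitely, because a run that reaches small error is likely to be aborted.

Fix a rational $0<\eta<1$ and define

$$\tau_i=\tfrac12(1-\eta)^i,\qquad w_{i+1}=2\eta\tau_i\qquad(i\ge0).$$

Thus $w_1+\dots+w_i=1-2\tau_i$. A *history* is a sequence of labeled points $(x_1,y_1),\dots,(x_i,y_i)$, with repetitions allowed. Its reserve is $\tau=\tau_i$. Let $a(h)$ be the sum of $w_s$ over all $s\le i$ with $h(x_s)\ne y_s$.

A *trial* on this history runs $A$ with fresh coins and treats each of $h_0,\dots,h_q$, including the output, as a query. When $h_j$ is produced, put

$$z_j=a(h_j)+\tau,\qquad u_j=\tau/z_j .$$

With probability $u_j$ the trial aborts. Otherwise it returns a point that $h_j$ misclassifies, position $s$ being chosen with overall probability $w_s/z_j$. Let $K\in\{0,\dots,q+1\}$ be the number of points returned, and let

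$$F_k=\Pr[K\ge k]$$

for every integer $k$. On the empty history $K=0$. Unless stated otherwise, expectations are over one trial on the current history.

In each round, a trial casts a *vote* $V$. This is a linear combination of its hypotheses with efficiently computable rational coefficients. The votes, and the values of $\eta$ and $N$, are specified in the proofs of Theorems 8 and 10. The algorithm appears in Figure 1.

```
ALG
 1. Start with the empty history.
 2. For i = 0, 1, ..., N-1
 3.     Run m independent trials on the current history.
 4.     Let h be the sign of the sum of their round-i votes
          [with sign(0) = +1].
 5.     Ask the equivalence query h.
 6.     If the answer is "Equivalent", return h.
 7.     Append the counterexample x, with label y = -h(x), to the history.
 8. End For
```

Figure 1: The Exact learner

We first dispose of the sampling error.

**Lemma 4** *Let $0<\zeta\le1\le R$, and suppose that all votes take values in $[-R,R]$. For a suitable $m=O(R^2\zeta^{-2}(Nn+\log(1/\delta)))$, the following holds with probability $1-\delta$ over the coins of ALG. For every target and teacher, each counterexample $(x,y)$ satisfies $y\,\mathbf E[V(x)]\le\zeta$, where $V$ is the vote of the round in which it is received.*

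**Proof:** Give each trial of each round its own block of coins. All probabilities in a trial are rationals of polynomial length. So polynomially many coins simulate a trial within total variation distance $\zeta/(4R)$, which changes $\mathbf E[V(x)]$ by at most $\zeta/2$.

There are at most $N2^{(n+2)N}$ pairs consisting of a history of length less than $N$ and a point $x\in X_n$. By Theorem 1 and a union bound, with probability $1-\delta$ the average vote at $x$ is within $\zeta$ of $\mathbf E[V(x)]$ for all these pairs. At a counterexample, $y$ times the average vote is at most zero. ■

The next lemma is the only place where the guarantee on $A$ is used.

**Lemma 5** *Consider a nonempty history labeled by some $t\in C_n$. Let $0\le c\le1$, and let $f:[0,\infty)\to[0,1]$ be at most $1-c$ on $[0,\epsilon]$. Then*

$$\mathbf E\big[\mathbf 1_{K\ge q}\,f(a(h_q))\big]\le1-c\beta .$$

**Proof:** Let $D$ be the distribution obtained by normalizing the weights of the history. Their sum is less than one, so $a(h)\le\mathrm{err}_D(h)$.

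The PExact teacher for $D$ can be implemented by returning a misclassified position $s$ with probability $w_s/a(h_j)$, which is at least $w_s/z_j$. Thus, for each coin string of $A$, every sequence of $q$ returned positions is at least as likely with this teacher as in a trial.

Since $f\ge0$, the left side is at most the expectation of $f(a(h))$, where $h$ is the output of $A$ with the true teacher. With probability at least $\beta$, that output has $a(h)\le\epsilon$. ■

We now measure the effect of one more counterexample. Define

$$S_k=\sum_{j<k}u_jh_j,\qquad \rho_k=\prod_{j\le k}\frac1{1+\eta u_j},\qquad G_k=\mathbf E[\mathbf 1_{K=k}\,\rho_k].$$

For $1\le k\le q+1$, define the basic vote

$$V_k=\mathbf 1_{K=k-1}\,\rho_{k-1}h_{k-1}-\mathbf 1_{K\ge k}\,S_k .$$

Note that $|V_k|\le k$.

A *node of depth $k$* consists of a coin string for $A$ and a sequence $s_0,\dots,s_{k-1}$ of positions that a trial with these coins can return. The probability $\pi(v)$ of reaching the node $v$ is the probability of its coin string times $\prod_{j<k}w_{s_j}/z_j$. For $0\le k\le q+1$, the sum of $\pi(v)$ over nodes of depth $k$ is $F_k$.

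When $(x,y)$ is appended to the history, every old node remains a node and has the same hypotheses. A superscript $+$ marks quantities for the extended history. All other quantities and expectations refer to the old one.

**Lemma 6** *Append any labeled point $(x,y)$ to a history. At every old node $v$ of depth $k$,*

$$z_j^+=z_j-\eta\tau\,y\,h_j(x),\qquad \pi^+(v)\ge\pi(v)\big(1+\eta yS_k(x)\big), \tag{4}$$

*where $h_j$ is any hypothesis determined by $v$. Moreover, for $1\le k\le q+1$,*

$$F_k^+\ \ge\ F_k+\eta G_{k-1}-\eta y\,\mathbf E[V_k(x)]. \tag{5}$$

**Proof:** The new point adds $\eta\tau(1-yh_j(x))$ to $a(h_j)$, and the reserve falls by $\eta\tau$. This gives the formula for $z_j^+$, which we may write as $z_j^+=z_j(1-\eta u_jyh_j(x))$. Since $1/(1-s)\ge e^s$ for $s<1$,

$$\frac{\pi^+(v)}{\pi(v)}=\prod_{j<k}\frac1{1-\eta u_jyh_j(x)}\ \ge\ e^{\eta yS_k(x)}\ \ge\ 1+\eta yS_k(x).$$

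This proves (4).

For (5) we count two disjoint families of nodes of depth $k$. By (4), the old nodes contribute at least

$$F_k+\eta y\,\mathbf E[\mathbf 1_{K\ge k}S_k(x)]$$

to $F_k^+$.

Next take an old node $v$ of depth $k-1$. Since $z_j^+\le z_j(1+\eta u_j)$, the probability of reaching $v$ and then returning the new position is

$$\pi^+(v)\,\frac{\eta\tau(1-yh_{k-1}(x))}{z^+_{k-1}}\ \ge\ \pi(v)u_{k-1}\cdot\eta\rho_{k-1}\big(1-yh_{k-1}(x)\big).$$

Here $\pi(v)u_{k-1}$ is the probability that the old trial aborts at $v$. Summing over $v$, this family contributes at least

$$\eta G_{k-1}-\eta y\,\mathbf E[\mathbf 1_{K=k-1}\rho_{k-1}h_{k-1}(x)].$$

Adding the two contributions gives (5). ■

The vote will control the last term of (5). The next lemma shows that the middle term is a real gain.

**Lemma 7** *For $1\le k\le q+1$, we have $\sum_{j=0}^{k-1}G_j\ge(1-F_k)/(1+\eta)$.*

**Proof:** Consider a modified trial with the same weights and with reserve $(1+\eta)\tau$. Each $z_j$ is multiplied by $1+\eta u_j$. Every node is therefore reached with probability at most $\pi(v)$, so the modified trial aborts at depth less than $k$ with probability at least $1-F_k$.

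On the other hand, it aborts at a given node $v$ of depth $j$ with probability exactly $(1+\eta)\pi(v)u_j\rho_j$. The sum of these probabilities over depths $j<k$ is $(1+\eta)\sum_{j<k}G_j$. ■

We can now prove the main result.

**Theorem 8** *Suppose $C$ has a $(q,\epsilon,\beta)$-learner with*

$$\beta\ \ge\ P_q(2\epsilon)+\alpha,\qquad \alpha\ge1/\mathrm{poly}(n).$$

*Then $C$ is offline-Exact learnable.*

**Proof:** Markov's inequality for $(U_1\cdots U_q)^{-1/2}$ gives $P_q(z)\le2^q\sqrt z$. So $\epsilon_0=\alpha^24^{-q}/8$ satisfies $P_q(2\epsilon_0)\le\alpha/2$. Replacing $\epsilon$ by $\max(\epsilon,\epsilon_0)$ and $\alpha$ by $\alpha/2$, we may assume that $\log(1/\epsilon)\le\mathrm{poly}(n)$. By (1) we also have $2\epsilon\le1-\alpha$. Set

$$\xi=\alpha/8,\qquad\Lambda=\lceil\log_2(1/(\xi\epsilon))\rceil,\qquad\eta=\zeta=\frac{\xi^3}{16\Lambda}.$$

Let $M$ be the largest integer with $\tau_M\ge(1+2\xi)\epsilon$. It exists because $\tau_0=1/2$ satisfies this inequality. Let $N>M$ be the least integer with $\tau_N\le\xi\epsilon$. These choices give

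$$\tau_M\le\frac{(1+2\xi)\epsilon}{1-\eta}\le(1+4\xi)\epsilon\le2\epsilon,\qquad N\eta\le\Lambda. \tag{6}$$

The votes below are bounded by $q+3/\xi$, so ALG runs in polynomial time.

Assume that the event of Lemma 4 holds and that ALG receives $N$ counterexamples. We define a potential $\Phi_i$ on the history of length $i$ and derive a contradiction.

*Rounds $i<M$.* For $i\le M$ let

$$\Phi_i=\sum_{k\le q}\Pr[\mathrm{Bin}(M-i,\eta)=q-k]\;F_k .$$

In round $i$ put $c_k=\Pr[\mathrm{Bin}(M-i-1,\eta)=q-k]$, and use the vote $V=\sum_{k=1}^qc_kV_k$. By Pascal's rule,

$$\Phi_i=\sum_{k\le q}c_k\big(F_k+\eta\Pr[K=k-1]\big),\qquad\Phi_{i+1}=\sum_{k\le q}c_kF_k^+ .$$

The terms with $k\le0$ agree. Applying (5) to the others,

$$\Phi_{i+1}-\Phi_i\ \ge\ -\eta\sum_{k=1}^qc_k\big(\Pr[K=k-1]-G_{k-1}\big)-\eta y\,\mathbf E[V(x)].$$

The differences in parentheses are nonnegative because $\rho_{k-1}\le1$. By Lemma 7 their sum is at most $\eta$. Hence $\Phi_{i+1}\ge\Phi_i-2\eta^2$. At the end of these rounds, $\Phi_M=F_q$.

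*Rounds $M\le i<N$.* Let $\psi$ be $0$ below $(1+\xi)\epsilon$ and $1$ above $(1+2\xi)\epsilon$. In between, let $\psi((1+\xi+s\xi)\epsilon)=3s^2-2s^3$ for $0\le s\le1$. Then $|\psi'|\le3/(2\xi\epsilon)$, and $\psi'$ has Lipschitz constant $6/(\xi\epsilon)^2$. For $i\ge M$ let

$$\Phi_i=\mathbf E[\mathbf 1_{K\ge q}\,\psi(z_q)].$$

The two definitions agree at $i=M$, because there $z_q\ge\tau_M\ge(1+2\xi)\epsilon$. In these rounds use the vote

$$V=\mathbf 1_{K\ge q}\big(\tau\psi'(z_q)\,h_q-\psi(z_q)\,S_q\big).$$

Discarding the new nodes and using (4) and $\psi\ge0$, we get

$$\Phi_{i+1}\ \ge\ \mathbf E\big[\mathbf 1_{K\ge q}\,(1+\eta yS_q(x))\,\psi(z_q^+)\big].$$

By (4) and (6), $|z_q^+-z_q|\le2\eta\epsilon$. Therefore

$$\psi(z_q^+)\ge\psi(z_q)-\eta\tau yh_q(x)\psi'(z_q)-\frac{12\eta^2}{\xi^2},\qquad|\psi(z_q^+)-\psi(z_q)|\le\frac{3\eta}{\xi}.$$

We also have

$$\mathbf E[\mathbf 1_{K\ge q}|S_q(x)|]\le\sum_{j<q}\mathbf E[\mathbf 1_{K\ge j}u_j]=\sum_{j<q}\Pr[K=j]\le1 .$$

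Apply the first estimate on $\psi$ to the term $\psi(z_q^+)$, and the second to the term $\eta yS_q(x)\psi(z_q^+)$. This gives

$$\Phi_{i+1}\ \ge\ \Phi_i-\eta y\,\mathbf E[V(x)]-\frac{12\eta^2}{\xi^2}-\frac{3\eta^2}{\xi}\ \ge\ \Phi_i-\frac{16\eta^2}{\xi^2}.$$

Over all $N$ rounds, the potential thus falls by at most $16N\eta^2/\xi^2\le\xi$.

*The initial value.* On the empty history $K=0$, so $\Phi_0=\Pr[\mathrm{Bin}(M,\eta)\ge q]$. Take $M$ independent Poisson variables of mean $\lambda=-\ln(1-\eta)$. Their sum is Poisson with mean $\ln(1/(2\tau_M))$. Truncating each variable at $1$ turns the sum into $\mathrm{Bin}(M,\eta)$, and changes it with probability at most $M\lambda^2/2\le M\eta^2\le\xi$. By (1), (2) and (6),

$$\Phi_0\ \ge\ 1-P_q(2\tau_M)-\xi\ \ge\ 1-P_q(2\epsilon)-5\xi .$$

It follows that $\Phi_N\ge1-P_q(2\epsilon)-6\xi>1-\beta$.

*The final value.* Since $\tau_N\le\xi\epsilon$, the function $f(a)=\psi(a+\tau_N)$ vanishes on $[0,\epsilon]$. Lemma 5 gives $\Phi_N\le1-\beta$, a contradiction. So on the event of Lemma 4, ALG hears "Equivalent" for every target and teacher. ■

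**Corollary 9** *The following are equivalent.*

1. *$C$ is offline-Exact learnable.*
2. *For some constant $c<1$, there is a learner that, given $\epsilon$, reaches error $\epsilon$ with probability $1/2$ against every PExact teacher, using $c\ln(1/\epsilon)+\mathrm{poly}(n)$ queries and time $\mathrm{poly}(n,\log(1/\epsilon))$.*
3. *$C$ has a $(q,e^{-q}/2,1/2)$-learner for some $q$.*

**Proof:** Random counterexamples are legal answers for an Exact learner. Such a learner therefore reaches error zero with $\mathrm{poly}(n)$ queries, so 1 implies 2. To get 3 from 2, take $\log_2(1/\epsilon)$ to be a polynomial so large that the query bound $q$ satisfies $q+\ln2\le\ln(1/\epsilon)$.

Assume 3. By (3), the median of $\Gamma_q$ is below $q-0.3$. The density of $\Gamma_q$ decreases on $[q-1,\infty)$, and its value at $q$ is $q^qe^{-q}/q!\ge1/(e\sqrt q)$. Thus

$$P_q(e^{-q})=\Pr[\Gamma_q\ge q]\le\frac12-\frac1{10\sqrt q}.$$

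Put $\alpha=1/(20q)$ and choose a rational $\epsilon$ with $e^{-q}\le2\epsilon\le(1+\alpha)e^{-q}$. By (2), $P_q(2\epsilon)+\alpha\le1/2$, and Theorem 8 applies. ■

Away from the threshold, a different vote makes ALG economical in queries.

**Theorem 10** *Let $C$ have a $(q,\epsilon,\beta)$-learner with $\beta\ge1/\mathrm{poly}(n)$. Let $0<\eta<1$ and $p=\eta/(1+\eta)$. Suppose that $N\le\mathrm{poly}(n)$ satisfies*

$$\tfrac12(1-\eta)^N\ge\epsilon\qquad\text{and}\qquad(q+1)\Pr[\mathrm{Bin}(N,p)\le q]\le\beta/4 .$$

*Then $C$ is offline-Exact learnable with at most $N$ queries, for every $\delta$.*

**Proof:** For $k\le q+1$ put $H_k=\sum_{j=1}^k(1-F_j)$ and $W_k=\sum_{j=1}^kV_j$. Both are zero for $k\le0$. Summing (5) and applying Lemma 7 gives

$$H_k^+\ \le\ H_k-p(1-F_k)+\eta y\,\mathbf E[W_k(x)]\ =\ (1-p)H_k+pH_{k-1}+\eta y\,\mathbf E[W_k(x)]. \tag{7}$$

This holds trivially for $k\le0$ as well. In round $i$, use the potential and the vote

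$$\Phi_i=\sum_{k\le q+1}\Pr[\mathrm{Bin}(N-i,p)=q+1-k]\,H_k,$$

$$V=\sum_{k\le q+1}\Pr[\mathrm{Bin}(N-i-1,p)=q+1-k]\,W_k .$$

The votes are bounded by $(q+1)^2$. Assume that the event of Lemma 4 holds with $\zeta=\beta/(8N)$, and that ALG receives $N$ counterexamples. By (7) and Pascal's rule, $\Phi_{i+1}\le\Phi_i+\zeta$. On the empty history $H_k=\max(k,0)$, so $\Phi_0\le\beta/4$. Hence $\Phi_N\le3\beta/8$.

Now apply Lemma 5 with $f(a)=a/(a+\tau_N)$, which is at most $1/2$ on $[0,\epsilon]$. It gives $F_{q+1}\le1-\beta/2$. So $\Phi_N=H_{q+1}\ge\beta/2$, a contradiction. ■

**Corollary 11** *Let $C$ have a $(q,\epsilon,\beta)$-learner with $\beta\ge1/\mathrm{poly}(n)$, and put $\ell=\ln(4(q+1)/\beta)$.*

1. *If $\epsilon=0$, then $C$ is offline-Exact learnable with $2q+O(\sqrt{q\ell}+\ell)$ queries.*
2. *If $\epsilon\le e^{-(1+\gamma)q}$, where $\sqrt{40\ell/q}\le\gamma\le1$, then $C$ is offline-Exact learnable with $12q/\gamma$ queries.*

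**Proof:** For the first part take $\eta=q/(q+1)$, so that $1/p=2+1/q$. By Theorem 1, any $N\ge(q+\sqrt{2q\ell}+2\ell)/p$ has $\Pr[\mathrm{Bin}(N,p)\le q]\le e^{-\ell}$, as Theorem 10 requires.

For the second part take $\eta=\gamma/8$ and $N=\lceil(1+\gamma/4)q/p\rceil\le12q/\gamma$. Theorem 1 bounds the same probability by $e^{-\gamma^2q/40}\le e^{-\ell}$. The other condition of Theorem 10 holds because

$$\ln\frac1{\tau_N}\le\ln2+Np\,\frac{1+\eta}{1-\eta}\le1+\Big(1+\frac\gamma4\Big)\Big(1+\frac{2\gamma}7\Big)q\le(1+\gamma)q .\qquad■$$

## 4 Tightness of the Bounds

We first show that Theorem 8 has the right threshold, up to the factor of two in $\epsilon$. The learner is the natural one for Blum's class.

**Theorem 12** *If one-way functions exist, there is a class that is not Exact learnable but has a $(q,\epsilon,P_q(\epsilon))$-learner for all $q$ and $\epsilon$. In particular it has a $(q,1.4e^{-q},1/2)$-learner, and $\lceil\ln(1/\epsilon)+1/3\rceil$ queries give error $\epsilon$ with probability $1/2$.*

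**Proof:** Take the class of Theorem 2. Start with the constant hypothesis $-1$, and after each counterexample switch to the hypothesis computed from it. Every counterexample is positive, and the new hypothesis errs exactly on the positive points of smaller index. Let $e_j$ be the error after $j$ queries.

Suppose $e_j>0$. Generate the index of the next counterexample by applying its conditional quantile function to a fresh uniform variable $U_{j+1}$. The conditional mass of the strictly smaller indices is then at most $U_{j+1}$, so $e_{j+1}\le U_{j+1}e_j$. This also holds when $e_j=0$. Thus $e_q\le U_1\cdots U_q$.

By (3), this product is at most $e^{1/3-q}<1.4e^{-q}$ with probability at least $1/2$. ■

The query bounds of Corollary 11 are tight without any assumption. For the first part, take all functions on $d$ points. A learner that guesses a random function and corrects it point by point is a $(d/2+O(\sqrt d),0,0.95)$-learner. An offline adversary, who chooses the target after seeing the coins, forces $d$ counterexamples. The next theorem handles the second part.

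**Theorem 13** *Let $0<\gamma\le1$, $\gamma^2q>9$ and $d=\lfloor q/(4\gamma)\rfloor$. There is a class with a $(q,e^{-(1+\gamma)q},1-9/(\gamma^2q))$-learner such that every Exact learner, for some target and teacher, receives at least $d/2$ counterexamples with probability at least $1/2$.*

**Proof:** For $s\in\{0,1\}^d$, let $t_s$ be positive exactly on the nonempty prefixes of $s$. The learner starts with the constant $-1$. Afterwards it labels as positive the nonempty prefixes of its latest counterexample.

Put $L=(1+\gamma)q$. Let $m_j$ be the mass of the prefixes of $s$ of length at least $j$. If $m_1\le e^{-L}$ there is nothing to prove. Otherwise let $r$ be the largest index with $m_r>e^{-L}$.

If the learner is run without a query limit, the lengths of its counterexamples increase. Each length $j<r$ occurs with probability $\theta_j=1-m_{j+1}/m_j$, independently of which shorter lengths occurred. The error after $q$ queries exceeds $e^{-L}$ only if at least $q$ of these lengths occur.

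Let $\mu=\sum_{j<r}\theta_j$. We have $\prod_{j<r}(1-\theta_j)=m_r/m_1>e^{-L}$. The AM–GM inequality and the bound $1-e^{-v}\le v/(1+v/2)$ give

$$\mu\le d(1-e^{-L/d})\le\frac{L}{1+L/(2d)}\le\frac{1+\gamma}{1+2\gamma}\,q\le\Big(1-\frac\gamma3\Big)q .$$

The number of lengths below $r$ that occur has variance at most $q$. By Chebyshev's inequality, the learner fails with probability at most $9/(\gamma^2q)$.

For the lower bound choose $s$ uniformly. The teacher scans the points $s_1\cdots s_{j-1}1$ for $j=1,\dots,d$, and returns a point whenever the current hypothesis is wrong on it. The label of the $j$-th point is determined by $s_j$, which is independent of that point and of all earlier answers. So the scan yields $\mathrm{Bin}(d,1/2)$ counterexamples. Averaging over $s$ gives the required target. ■

## 5 Settling the Random Model

Theorem 8 concerns deterministic hypotheses. We now show that with random hypotheses, every PAC-learnable class can be learned to error zero. The idea is that once the error is tiny, the learner can make the teacher decide satisfiability.

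The first step is boosting to exponentially small error. This step is known (see [7, 9]), and we include a proof to have it in the form we need. The proof uses the familiar logistic weights, together with the clipped vote of [17].

**Lemma 14** *If $C$ is PAC learnable, then a learner with a PExact teacher can reach error $2^{-m}$ with probability $0.9$ in time $\mathrm{poly}(n,m)$, using deterministic hypotheses.*

**Proof:** Let $B=2m+10$. Maintain a function $f:X_n\to\{-B,\dots,B\}$, initially zero. For each of the $2B+2$ half-integers $\theta$ with $|\theta|\le B+1/2$, let $g_\theta=\mathrm{sign}(f-\theta)$.

In each round, query every $g_\theta$, and stop if one has error zero. Otherwise, querying a random $g_\theta$ gives a labeled example from the uniform mixture of the distributions $D\mid\{g_\theta\ne t\}$. Run the PAC learner on this mixture with accuracy $1/(12B+12)$ and failure probability $1/(80B^2)$. When it succeeds, its output $h$ has error at most $1/6$ on every component. Replace $f$ by $f+h$, clipped to $[-B,B]$.

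After $8B^2$ rounds, output $\mathrm{sign}(f)$. With probability $0.9$ all rounds succeed, and we assume that they do.

Let $\phi(j)=1/(1+2^j)$ and $\omega(j)=\sum_{i\ge j}\phi(i)$. For $|j|\le B$ we have $\phi(j-1)\le2\phi(j)$ and $\omega(j)\le4B\phi(j)$. Put $Y=\mathbf E_D[\phi(tf)]$ and $Z=\mathbf E_D[\omega(tf)]$.

Draw $\theta$ so that $\Pr[\theta>j]=\phi(j)$ for all integers $|j|\le B$. Since $\phi(-j)=1-\phi(j)$, we have $\Pr_\theta[g_\theta(x)\neq t(x)]=\phi(t(x)f(x))$. Hence $\mathbf E_D[\phi(tf)\mathbf 1_{h\ne t}]\le Y/6$.

Where $h$ is right, $\omega(tf)$ falls by at least $\phi(tf)-2^{-B}$, allowing for clipping. Where $h$ is wrong, it rises by at most $2\phi(tf)$. The new value of $Z$ is therefore at most

$$Z-Y/2+2^{-B}\le\Big(1-\frac1{8B}\Big)Z+2^{-B}.$$

Initially $Z\le2$, so at the end $Z\le2e^{-B}+8B2^{-B}\le9B2^{-B}$. The error of $\mathrm{sign}(f)$ is at most $2Z\le2^{-m}$. ■

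**Theorem 15** *random-PExact = PAC learning.*

**Proof:** Let $C$ be PAC learnable. Apply Lemma 14 to the uniform distribution on $X_n$ with $m=n+1$. It shows that every $t\in C_n$ agrees on $X_n$ with a circuit of fixed polynomial size. Let $T=\mathrm{poly}(n)$ be such that the algorithm of Theorem 3 learns these circuits within $T$ steps with probability $0.9$. Our learner performs three steps, and stops whenever it hears "Equivalent".

First, it queries the two constant hypotheses and obtains a positive point $x_+$ and a negative point $x_-$. One of the two labels has mass at least $1/2$, and the points of mass below $2^{-n-6}$ have total mass below $1/32$. So with probability at least $15/16$,

$$D(\{x_+,x_-\})\ge2^{-n-6}.$$

Second, it uses Lemma 14 to find $g$ with error at most $2^{-2T-n-10}$, and corrects $g$ on $x_+$ and $x_-$.

Third, it runs the algorithm of Theorem 3 for $T$ steps, passing equivalence queries to the teacher. To decide whether a formula $\varphi$ on at most $T$ variables is satisfiable, it asks the query

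$$h_r(x)=\begin{cases}-g(x)&\text{if }x\in\{x_+,x_-\}\text{ and }r\text{ satisfies }\varphi,\\ g(x)&\text{otherwise.}\end{cases}$$

It declares $\varphi$ satisfiable exactly when the answer is $x_+$ or $x_-$.

If $\varphi$ is unsatisfiable, neither point can be returned. If $\varphi$ is satisfiable and the first two steps succeeded, the two points carry error weight at least $2^{-T-n-6}$. A different point is then returned with probability at most $2^{-T-4}$. So all SAT queries are answered correctly except with probability $T2^{-T-4}\le1/16$.

The total failure probability is at most $1/16+0.1+1/16+0.1<1/2$. Repeating the procedure $\lceil\log_2(1/\delta)\rceil$ times gives a random-PExact learner.

The converse is the standard simulation of queries by examples [1]. Suppose a random-PExact learner hears "Equivalent" within $T$ steps with probability $1-\delta$. Answer each query by drawing up to $\lceil(\epsilon\delta)^{-1}\ln(T/\delta)\rceil$ examples, each with a fresh $r$, and returning the first one that is misclassified. If there is none, output $h_r$ for a fresh $r$.

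Until it stops, this simulation can be coupled to agree with the true teacher. So it produces an output with probability at least $1-\delta$. It stops on a hypothesis of average error above $\epsilon\delta$ with probability at most $\delta$. By Markov's inequality over $r$, the output has error at most $\epsilon$ with probability at least $1-3\delta$. ■

Blum's class is PAC learnable [3], so we obtain:

**Corollary 16** *If one-way functions exist, some class is random-PExact learnable but not Exact learnable.*

## 6 Conclusions and Open Problems

The equivalence of PExact and Exact learning does not need error zero. It holds as soon as a learner noticeably beats the error distribution $\frac12U_1\cdots U_q$. Assuming one-way functions, it can fail for a learner that matches $U_1\cdots U_q$. We do not know whether the remaining factor of two can be removed. Our conversion takes polynomial time, but we have not tried to match the running time that [16] obtains for error zero.

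With random hypotheses, PExact learning has the full power of PAC learning. Gavinsky and Owshanko asked about a separation from the Exact model assuming only $P\ne NP$, whereas Corollary 16 uses one-way functions. By Theorem 15, an assumption yields their separation if and only if it separates PAC learning from Exact learning.

## References

[1] D. Angluin. Queries and concept learning. *Machine Learning* 2(4):319–342, 1988.

[2] D. Angluin, T. Dohrn. The power of random counterexamples. *Proceedings of ALT*, pp. 452–465, 2017.

[3] A. Blum. Separating distribution-free and mistake-bound learning models over the Boolean domain. *SIAM Journal on Computing* 23(5):990–1000, 1994.

[4] O. Bousquet, S. Hanneke, S. Moran, R. van Handel, A. Yehudayoff. A theory of universal learning. *Proceedings of STOC*, 2021.

[5] M. Braverman, R. Livni, Y. Mansour, S. Moran, K. Nissim. Learning from equivalence queries, revisited. arXiv:2604.04535, 2026.

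[6] N. H. Bshouty. Exact learning of formulas in parallel. *Machine Learning* 26:25–41, 1997.

[7] N. H. Bshouty. Polynomial time prediction strategy with almost optimal mistake probability. *Proceedings of COLT*, pp. 64–76, 2004.

[8] N. H. Bshouty, R. Cleve, R. Gavaldà, S. Kannan, C. Tamon. Oracles and queries that are sufficient for exact learning. *Journal of Computer and System Sciences* 52(3):421–433, 1996.

[9] N. H. Bshouty, D. Gavinsky. PAC = PAExact and other equivalent models in learning. *Proceedings of FOCS*, pp. 167–176, 2002.

[10] N. H. Bshouty, J. Jackson, C. Tamon. Exploring learnability between exact and PAC. *Proceedings of COLT*, 2002.

[11] M. Bun. A computational separation between private learning and online learning. arXiv:2007.05665, 2020.

[12] N. Cesa-Bianchi, Y. Freund, D. P. Helmbold, M. K. Warmuth. On-line prediction and conversion strategies. *Machine Learning* 25:71–110, 1996.

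[13] H. Chase, J. Freitag, L. Reyzin. Applications of Littlestone dimension to query learning and to compression. arXiv:2310.04812, 2023.

[14] K. P. Choi. On the medians of gamma distributions and an equation of Ramanujan. *Proceedings of the AMS* 121:245–251, 1994.

[15] Y. Freund. Boosting a weak learning algorithm by majority. *Information and Computation* 121(2):256–285, 1995.

[16] D. Gavinsky, A. Owshanko. PExact = Exact learning. *Proceedings of COLT*, pp. 200–209, 2004.

[17] G. Głuch, R. Urbanke. Adversarial robustness: what fools you makes you stronger. arXiv:2102.05475, 2021.

[18] N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning* 2(4):285–318, 1988.
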